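\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\eps}{\varepsilon}

\title{Replicated Neural Nets as Tilted Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random Multi-Layer Perceptron (MLP) defines an energy landscape on its inputs. Winer and Hanin expressed the $n$-replica partition function of this landscape through an action in overlap matrices and their duals, and derived the saddle point equations that govern it at large width. Their derivation uses oscillatory matrix integrals and formal steepest descent. We give a short, rigorous proof for every integer $n\geq1$, at any depth and temperature, using only real variables. Apart from its energy term, the action is the log-likelihood ratio between the network and an exponentially tilted copy of it. Chebyshev's inequality, a finite cover and a one-parameter variation then replace steepest descent. The action and the saddle point equations are obtained for arbitrary activations. For activations such as $\tanh$ and $\sin$, a saddle point exists and the highest one gives the exponential growth rate. For ReLU and linear networks the moments are infinite, but each saddle point still gives the weight of the overlaps near it.
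\end{abstract}

\section{Introduction}

Freezing the weights of a randomly initialized neural network turns its output $H(x)$ into a disordered Hamiltonian for the input $x$. Winer and Hanin \cite{WH} study this Hamiltonian through the moments $\E Z_\beta^n$ of its partition function. Their main result is an action $S[\Sigma,Q]$, depending on an $n\times n$ overlap matrix and a dual matrix in each layer, whose saddle points describe these moments as the width $N$ grows. Two routes to such a result are available:
\begin{itemize}
\item[(i)] \textbf{Contour integrals.} One fixes each overlap by a delta function, writes it as an integral over imaginary $\Sigma$, and applies steepest descent \cite{WH}. Making this rigorous would require control of oscillatory integrals and a rule for choosing among the critical points.
\item[(ii)] \textbf{Large deviations.} One proves a large deviation principle for the chain of overlaps \cite{MPT,ABH,Vogel,MPPTT} and applies Varadhan's lemma. This gives a variational formula. One must then still show that its optimizers have dual variables solving the saddle point equations.
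\end{itemize}
In both routes the action emerges from a transform, Fourier in the first and Legendre in the second. We start instead from the following
\[
\text{\underline{Question}:}\quad\textit{What does $S[\Sigma,Q]$ measure at finite width, for a fixed real $\Sigma$?}
\]
The answer is that $e^{NS}$ is an importance sampling weight. If every neuron is drawn from a law tilted by $\Sigma$, and $\bQ$ denotes the resulting random overlaps, then
\begin{equation}\label{eq:intro}
\E Z_\beta^n=\E_\Sigma\, e^{NS[\Sigma,\bQ]}
\end{equation}
whenever the action is finite. There is no integral over $\Sigma$, and we may choose it as we like. Here is an informal summary of what follows; the precise statement is Theorem \ref{thm:main}.
\begin{itemize}
\item For every activation, the action of \cite{WH} satisfies \eqref{eq:intro} (\S\ref{sec:action}). Its stationary points are the solutions of their forward and backward equations, and each contributes $e^{NS}$ to the moment, to exponential order (\S\ref{sec:saddle}).
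\item For a class of activations containing $\tanh$ and $\sin$, a saddle point exists at every temperature, and $N^{-1}\log\E Z_\beta^n$ converges to the largest saddle value (\S\ref{sec:dominant}).
\item The last statement needs a growth condition. For ReLU, linear and shaped activations, $\E Z_\beta^n=\infty$ at every width (\S\ref{sec:relu}).
\end{itemize}
Throughout, $n$ is a positive integer, as it is in the derivation of the action in \cite{WH}. That paper goes on to continue the equations to $n\to0$ under the Parisi ansatz. This continuation is an assumption there, and we do not prove it here.

\section{Related Literature}

The model, the action and the saddle point equations are due to Winer and Hanin \cite[\S\S3.4--3.5]{WH}. Like them, we start from the standard fact that each layer is Gaussian given the previous one. Similar structures occur in Bayesian inference with fixed inputs. Fischer et al.\ \cite{Fischer} obtain forward and backward kernel equations from the G\"artner--Ellis theorem, Yang et al.\ \cite{Yang} obtain a layerwise variational principle, and Vaintrob and H\"anni \cite{VH} describe the infinite-width posterior by tilted single-neuron laws.

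The closest rigorous work concerns large deviations of Gaussian networks at fixed inputs \cite{MPT,ABH,Vogel,MPPTT}; see \cite{PTZ} for Bayesian applications. For Lipschitz activations, Macci et al.\ \cite{MPPTT} combine Cram\'er's theorem, exponential equivalence, epi-convergence of Legendre transforms and Chaganty's theorem on conditional large deviations. These tools control how the rate function of one layer depends on the preceding overlap. We need none of them, nor Varadhan's lemma. We tilt all layers at once, and the lower bound is needed at only one point, where the backward equations supply the tilt explicitly.

The ingredients of our proof are classical. Exponential tilting and the finite cover come from the usual proof of Cram\'er's theorem \cite[Ch.~2]{DZ}, and the quadratic penalty in the appendix is a standard regularization from the same theory. The variation in \S\ref{sec:dominant} follows the idea of the discrete-time maximum principle \cite{Halkin}, which also underlies the Lagrangian view of backpropagation \cite{LeCun}. The divergence in \S\ref{sec:relu} reflects the known heavy tails of deep networks \cite{Vlad}. For the different problem of computing $\E\log Z_\beta$ in single-layer perceptron models, see \cite{OAI,CM}.

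\subsection*{Plan for the Rest of the Paper}

Section \ref{sec:main} defines the model, treats a toy case, and then states and proves the theorem. The whole proof is in \S\S\ref{sec:action}--\ref{sec:dominant}. Section \ref{sec:relu} discusses rapidly growing activations, and Section \ref{sec:conclusion} concludes. Appendix \ref{app}, which the proof does not use, extends the limit formula to activations with flat pieces or borderline growth.

\section{Tilting and Multilayer Perceptrons}\label{sec:main}

\subsection{Defining the Network and Its Overlaps}

Fix a depth $L\geq1$, an inverse temperature $\beta\geq0$ and a Borel activation $\sigma:\R\to\R$, applied to vectors coordinatewise. The widths are integers $N_\ell=a_\ell N$, $0\leq\ell\leq L$, with $a_\ell>0$ fixed. For $x\in\R^{N_0}$ let
\[
z^{(1)}=W^{(1)}x,\qquad z^{(\ell+1)}=W^{(\ell+1)}\sigma(z^{(\ell)})\quad(1\leq\ell<L),\qquad H(x)=W^{(L+1)}\cdot\sigma(z^{(L)}).
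\]
All weights are independent centered Gaussians. The $N_\ell\times N_{\ell-1}$ matrix $W^{(\ell)}$ has entries of variance $1/N_{\ell-1}$, and the vector $W^{(L+1)}$ has entries of variance $1$. The partition function $Z_\beta$ is the average of $e^{-\beta H(x)}$ over a standard Gaussian $x$.

Draw $n$ standard Gaussian inputs $x_1,\dots,x_n$, independent of each other and of the weights. Let $z_{\ell,i}\in\R^n$ list the preactivations of neuron $i$ in layer $\ell$ at these inputs. We count the input as layer $0$, so $z_{0,i}$ lists the $i$th input coordinates. The random overlap matrices are
\[
\bQ_\ell=\frac1{N_\ell}\sum_{i=1}^{N_\ell}T_\ell(z_{\ell,i}),\qquad T_0(z)=zz^\top,\qquad T_\ell(z)=\sigma(z)\sigma(z)^\top\quad(\ell\geq1).
\]
We write $Q=(Q_0,\dots,Q_L)$ for a deterministic tuple of positive semidefinite $n\times n$ matrices, and $\Sigma=(\Sigma_0,\dots,\Sigma_L)$ for a tuple of real symmetric ones. By convention $Q_{-1}=\bQ_{-1}=I$. The all-ones matrix is $J$, and $|\cdot|$ is the Euclidean norm.

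The rows of each weight matrix are independent Gaussian vectors. Hence, given the earlier layers, the $z_{\ell,i}$ are iid with law $\mathcal N(0,\bQ_{\ell-1})$. Likewise, given all the layers, $\sum_bH(x_b)$ is a centered Gaussian of variance $N_L\tr(J\bQ_L)$. The contribution to the moment from a Borel set $A$ of overlaps is therefore
\begin{equation}\label{eq:M}
M_N(A):=\E\left[e^{-\beta\sum_{b=1}^nH(x_b)};\ \bQ\in A\right]=\E\left[e^{\frac12\beta^2N_L\tr(J\bQ_L)};\ \bQ\in A\right].
\end{equation}
By Tonelli's theorem, the total mass of $M_N$ is $\E Z_\beta^n$.

\subsection{Warmup: No Hidden Layers}

The toy model $H(x)=h\cdot x$ of \cite{WH} is the case $L=0$, $N_0=N$. Choose a matrix $\Sigma\prec I$ and sample the $z_{0,i}$ from $\mathcal N(0,(I-\Sigma)^{-1})$ in place of $\mathcal N(0,I)$. Inserting the likelihood ratio into \eqref{eq:M} gives
\[
\E Z_\beta^n=\E_\Sigma\exp\left(\frac N2\Big[\beta^2\tr(J\bQ_0)-\tr(\Sigma\bQ_0)-\log\det(I-\Sigma)\Big]\right).
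\]
If $n\beta^2<1$, the choice $\Sigma=\beta^2J$ makes the exponent constant, and we read off $\E Z_\beta^n=(1-n\beta^2)^{-N/2}$. With hidden layers we will make the exponent stationary at the typical value of $\bQ$.

\subsection{Statement of the Result}

For a symmetric matrix $\Lambda$ and a covariance matrix $K$, set
\[
\cZ_\ell(\Lambda;K)=\E_{z\sim\mathcal N(0,K)}\,e^{\frac12\tr(\Lambda T_\ell(z))}\in(0,\infty].
\]
When this is finite, let $\mu_\ell(\Lambda;K)$ be the law with density $e^{\frac12\tr(\Lambda T_\ell(z))}/\cZ_\ell(\Lambda;K)$ relative to $\mathcal N(0,K)$. Define
\begin{equation}\label{eq:S}
S[\Sigma,Q]=\frac{\beta^2a_L}2\tr(JQ_L)+\sum_{\ell=0}^La_\ell\left(\log\cZ_\ell(\Sigma_\ell;Q_{\ell-1})-\frac12\tr(\Sigma_\ell Q_\ell)\right),\qquad G(Q)=\inf_\Sigma S[\Sigma,Q].
\end{equation}
Here $\cZ_0(\Sigma_0;I)$ equals $\det(I-\Sigma_0)^{-1/2}$ if $\Sigma_0\prec I$ and is infinite otherwise, so $NS$ is the action in \cite[(24)]{WH}. Write $\langle\cdot\rangle_\ell$ for the average under $\mu_\ell(\Sigma_\ell;Q_{\ell-1})$. The \emph{forward} and \emph{backward} equations are
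\begin{align}
Q_\ell&=\langle T_\ell(z)\rangle_\ell\qquad(0\leq\ell\leq L),\tag{F}\label{eq:F}\\
\Sigma_\ell&=\frac{a_{\ell+1}}{a_\ell}\,Q_\ell^{-1}\left\langle zz^\top-Q_\ell\right\rangle_{\ell+1}Q_\ell^{-1}\qquad(0\leq\ell<L),\qquad\quad\Sigma_L=\beta^2J.\tag{B}\label{eq:B}
\end{align}
At $\ell=0$, \eqref{eq:F} reads $Q_0=(I-\Sigma_0)^{-1}$. These are equations (25a)--(25d) of \cite{WH}.\footnote{We correct two misprints. The prefactor in (25c) is printed as $N_{\ell-1}/(2N_\ell)$, and the bracket is defined there with $-\Sigma$ in place of $\Sigma/2$. Differentiating their action gives the version above.}

Call a pair $(\Sigma,Q)$ \emph{regular} if every $Q_\ell$ is invertible and $S$ is finite near the pair, so that these equations make sense. A \emph{saddle point} is a regular pair at which $\nabla S=0$.

\begin{theorem}\label{thm:main}
Let $n\geq1$ be an integer.
\begin{enumerate}
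\item[(a)] For every $\sigma$, $N$ and $\Sigma$ there is a probability law $\PP_\Sigma$ for the neurons such that
\begin{equation}\label{eq:identity}
M_N(A)=\E_\Sigma\left[e^{NS[\Sigma,\bQ]};\ \bQ\in A\right]
\end{equation}
for every Borel set $A$ on which $S[\Sigma,\cdot]$ is finite.

\item[(b)] For every $\sigma$, a regular pair is a saddle point if and only if it solves \eqref{eq:F} and \eqref{eq:B}. In that case there is a constant $C$ such that, for each small $\delta>0$ and all sufficiently large $N$,
\begin{equation}\label{eq:local}
\left|\frac1N\log M_N\big(\{P:|P-Q|<\delta\}\big)-S[\Sigma,Q]\right|\leq C\delta.
\end{equation}

\item[(c)] Suppose that $\sigma$ is continuous, that $\sigma(t)^2=o(|t|)$ as $|t|\to\infty$, and that its level sets have Lebesgue measure zero. Then $G$ attains its maximum, every maximizer is the $Q$-part of a saddle point, and
\begin{equation}\label{eq:limit}
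\lim_{N\to\infty}\frac1N\log\E Z_\beta^n=\max_Q\inf_\Sigma S[\Sigma,Q]=\max_{\text{saddle points}}S[\Sigma,Q].
\end{equation}
Moreover, the probability measures $M_N/\E Z_\beta^n$ concentrate on the set of maximizers of $G$.
\end{enumerate}
\end{theorem}

Both $\tanh$ and $\sin$ are bounded and have countable level sets, so (c) applies to them. The condition on level sets is used only to make the inverses in \eqref{eq:B} exist.

\subsection{The Replicated Action as a Likelihood Ratio}\label{sec:action}

Define $\PP_\Sigma$ by generating the layers in order, drawing the $z_{\ell,i}$ independently from $\mu_\ell(\Sigma_\ell;\bQ_{\ell-1})$. If the normalizing constant of a layer is infinite, leave that layer untilted. Wherever $S[\Sigma,\bQ]$ is finite, the original law $\PP$ of the neurons has density
\[
\frac{d\PP}{d\PP_\Sigma}=\prod_{\ell=0}^L\prod_{i=1}^{N_\ell}\frac{\cZ_\ell(\Sigma_\ell;\bQ_{\ell-1})}{e^{\frac12\tr(\Sigma_\ell T_\ell(z_{\ell,i}))}}=\exp\left(NS[\Sigma,\bQ]-\tfrac12\beta^2N_L\tr(J\bQ_L)\right).
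\]
Substituting this into \eqref{eq:M} proves (a).\qed

\subsection{Saddle Points and the Law of Large Numbers}\label{sec:saddle}

For invertible $K$,
\[
\cZ_\ell(\Lambda;K)=\det(2\pi K)^{-1/2}\int_{\R^n}e^{\frac12\tr(\Lambda T_\ell(z))-\frac12\tr(K^{-1}zz^\top)}\,dz.
\]
The integral is a Laplace transform in $(\Lambda,K^{-1})$. In the interior of the set where it is finite, it is therefore smooth and may be differentiated under the integral sign. At a regular pair this gives
\[
\nabla_{\Sigma_\ell}S=\frac{a_\ell}2\big(\langle T_\ell\rangle_\ell-Q_\ell\big),\qquad
\nabla_{Q_\ell}S=\frac{a_{\ell+1}}2Q_\ell^{-1}\langle zz^\top-Q_\ell\rangle_{\ell+1}Q_\ell^{-1}-\frac{a_\ell}2\Sigma_\ell\quad(\ell<L),
\]
and $\nabla_{Q_L}S=\frac{a_L}2(\beta^2J-\Sigma_L)$. Thus \eqref{eq:F} says $\nabla_\Sigma S=0$, and \eqref{eq:B} says $\nabla_QS=0$.

If \eqref{eq:F} holds, then $\bQ\to Q$ in $\PP_\Sigma$-probability. Indeed, given the earlier layers, $\bQ_\ell$ is an average of $N_\ell$ iid matrices. Their mean and covariance are $2\nabla_\Lambda\log\cZ_\ell$ and $4\nabla^2_\Lambda\log\cZ_\ell$, evaluated at $(\Sigma_\ell;\bQ_{\ell-1})$. As $\bQ_{\ell-1}\to Q_{\ell-1}$, the mean tends to $Q_\ell$ and the covariance stays bounded. Chebyshev's inequality and induction on $\ell$ give the claim.

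Now let $A$ in \eqref{eq:identity} be the ball of radius $\delta$ about $Q$. The event $\bQ\in A$ has $\PP_\Sigma$-probability tending to $1$, and on it $S[\Sigma,\bQ]=S[\Sigma,Q]+O(\delta)$. This proves (b).\qed

\subsection{The Highest Saddle Point Dominates}\label{sec:dominant}

We now assume the hypotheses of (c).

\paragraph{Step 1: The upper bound.}
For each $\eps>0$ we have $\sigma(t)^2\leq\eps|t|+C_\eps$. Writing $z=K^{1/2}g$ with $g$ standard Gaussian, dominated convergence shows that $\cZ_\ell$ is finite and continuous for $\ell\geq1$, including at singular $K$. So $S[\Sigma,\cdot]$ is continuous whenever $\Sigma_0\prec I$. Also, for $c>0$ and $\ell\geq1$,
\begin{equation}\label{eq:growth}
\cZ_\ell(cI;K)\leq e^{cnC_\eps/2}\sum_{s\in\{\pm1\}^n}\E\, e^{c\eps\, s\cdot z/2}\leq2^ne^{cnC_\eps/2}\,e^{c^2\eps^2n\tr K/8}.
\end{equation}
Let $\Sigma^\infty=(I/2,cI,\dots,cI)$ with $c=n\beta^2+1$. Since $\tr(JQ_L)\leq n\tr Q_L$, taking $\eps$ small in \eqref{eq:growth} shows that $S[\Sigma^\infty,Q]\to-\infty$ as $|Q|\to\infty$.

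Thus $G$ is upper semicontinuous and tends to $-\infty$, so it attains a maximum $m<\infty$. Moreover $m\geq0$: if $Q$ is computed from \eqref{eq:F} with no tilt, then Jensen's inequality makes every term of $S[\Sigma,Q]$ nonnegative for every $\Sigma$.

Suppose that $G<m'$ on a closed set $A$. The open sets $U_\Sigma=\{Q:S[\Sigma,Q]<m'\}$ cover $A$, and $U_{\Sigma^\infty}$ has compact complement. So finitely many of them, say $k$, cover $A$. By \eqref{eq:identity} each has $M_N(U_\Sigma)\leq e^{Nm'}$, whence
\begin{equation}\label{eq:upper}
M_N(A)\leq k\,e^{Nm'}\qquad\text{for all }N.
\end{equation}

\paragraph{Step 2: Maximizers are invertible.}
Suppose that $Q_\ell$ is the first singular matrix of a tuple $Q$, with $Q_\ell v=0$ and $v\neq0$. Then $z\sim\mathcal N(0,Q_{\ell-1})$ has a density. It follows that $v^\top T_\ell(z)v>0$ almost surely: fix all coordinates of $z$ except one at which $v$ is nonzero, and use that level sets are null. Take $\Sigma_\ell=-tvv^\top$ and all other duals zero. As $t\to\infty$, $\cZ_\ell(\Sigma_\ell;Q_{\ell-1})\to0$ while the rest of \eqref{eq:S} is constant. Hence $G(Q)=-\infty$.

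\paragraph{Step 3: Maximizers are saddle points.}
Let $Q$ maximize $G$. Put $\Sigma_0=I-Q_0^{-1}$, and \emph{define} $\Sigma_L,\dots,\Sigma_1$ successively by \eqref{eq:B}. The pair $(\Sigma,Q)$ is regular, \eqref{eq:F} holds at layer $0$, and $\nabla_{Q_\ell}S=0$ for $\ell\geq1$. We keep this $\Sigma$ fixed and check the remaining equations.

The infimum defining $G$ splits over layers, so for any tuple $P$,
\[
G(P)=S[\Sigma,P]-\sum_{\ell=0}^L\Delta_\ell(P),\qquad
\Delta_\ell(P)=a_\ell\sup_\Lambda\left\{\log\frac{\cZ_\ell(\Sigma_\ell;P_{\ell-1})}{\cZ_\ell(\Lambda;P_{\ell-1})}+\frac12\tr\big((\Lambda-\Sigma_\ell)P_\ell\big)\right\}.
\]
The gap $\Delta_\ell$ is nonnegative, depends only on $(P_{\ell-1},P_\ell)$, and is convex in $P_\ell$. By H\"older's inequality the expression in braces is concave in $\Lambda$. So $\Delta_\ell(P)=0$ exactly when $\Lambda=\Sigma_\ell$ is a critical point, that is, when $(\Sigma,P)$ satisfies \eqref{eq:F} at layer $\ell$. All gaps are finite at $Q$, because $G(Q)\geq0$.

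Suppose that \eqref{eq:F} fails for $(\Sigma,Q)$, and let $\ell\geq1$ be the last layer where it fails. Define $P(t)$ by keeping the earlier layers of $Q$, setting
\[
P_\ell(t)=(1-t)Q_\ell+t\langle T_\ell\rangle_\ell,
\]
and computing the later layers from \eqref{eq:F}. This path is smooth near $t=0$, starts at $Q$, and does not move layer $0$. Hence $S[\Sigma,P(t)]=S[\Sigma,Q]+o(t)$. The earlier gaps do not change and the later gaps stay zero, while convexity gives $\Delta_\ell(P(t))\leq(1-t)\Delta_\ell(Q)$. For small $t>0$ we get
\[
G(P(t))\geq G(Q)+t\Delta_\ell(Q)+o(t)>G(Q),
\]
a contradiction. So \eqref{eq:F} holds in every layer.

Only \eqref{eq:B} at layer $0$ remains. Set $P_0(t)=Q_0+tV$ with $V$ symmetric, and compute the other layers from \eqref{eq:F}. All gaps vanish except
\[
\Delta_0(P(t))=\frac{a_0}2\left(t\tr(Q_0^{-1}V)-\log\det(I+tQ_0^{-1}V)\right)=O(t^2).
\]
Thus $G(P(t))=G(Q)+t\tr(V\nabla_{Q_0}S)+o(t)$, and maximality forces $\nabla_{Q_0}S=0$.

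\paragraph{Step 4: Conclusion.}
Since $S$ is convex in $\Sigma$, every saddle point has $S[\Sigma,Q]=G(Q)\leq m$. Step 3 supplies one with value $m$, so \eqref{eq:local} gives $\liminf N^{-1}\log\E Z_\beta^n\geq m$. The matching upper bound is \eqref{eq:upper} with $A$ the whole space and $m'\downarrow m$. This proves \eqref{eq:limit}. Finally, if $A$ is the complement of an open neighborhood of the maximizers, then $\sup_AG<m$. So \eqref{eq:upper} holds with some $m'<m$, and $M_N(A)/\E Z_\beta^n\to0$.\qed

\section{ReLU, Linear and Shaped Networks}\label{sec:relu}

Parts (a) and (b) of the theorem place no restriction on $\sigma$. Part (c) leaves out three activations considered in \cite{WH}: ReLU, the identity, and $t+\psi t^3/(3L)$. For these there is no finite growth rate to compute.

\begin{proposition}\label{prop:infinite}
Let $\sigma$ be locally Lipschitz, with $|\sigma'(t)|\leq C(1+|t|)^k$ almost everywhere for some $k\geq0$. If $\limsup_{|t|\to\infty}\sigma(t)^2/|t|=\infty$, then $\E Z_\beta^n=\infty$ for all $\beta>0$, $n\geq1$, $L\geq1$ and all widths.
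\end{proposition}

\begin{proof}
By Jensen's inequality we may take $n=1$. Let $t$ run along a sequence with $r=|t|\to\infty$ and $\sigma(t)^2/r\to\infty$. Require every input coordinate to lie in $[\sqrt r,\sqrt r+1]$, and every hidden preactivation to lie within $r^{-k}$ of $t$. For large $r$, each input requirement has probability at least $e^{-r}$.

A hidden neuron meeting its requirement has activation $\sigma(t)+O(1)$. So any layer meeting all its requirements has $r\leq\bQ_\ell\leq r^{O(1)}$. Given such a layer, the neurons of the next one meet theirs independently, each with probability at least $r^{-O(1)}e^{-(r+1)^2/(2r)}\geq e^{-r}$. By \eqref{eq:M},
\[
\E Z_\beta\geq\exp\Big(\tfrac12\beta^2N_L\big(\sigma(t)+O(1)\big)^2-r\sum_{\ell=0}^LN_\ell\Big)\longrightarrow\infty.\qedhere
\]
\end{proof}

For ReLU and linear networks, a saddle point at integer $n$ therefore has the local meaning \eqref{eq:local}. The divergence comes from rare weights, and it does not contradict the formulas of \cite{WH} for typical linear networks. For the cubic activation with $\psi\neq0$ and $\beta>0$, even $\cZ_L(\beta^2J;K)$ is infinite at invertible $K$. The expansion in $1/L$ in \cite[\S5]{WH} should thus be read as a formal series.

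\section{Conclusion}\label{sec:conclusion}

The dual matrices of Winer and Hanin are the parameters of a tilted network. Their forward equations are the law of large numbers for that network, and their backward equations say that its importance weight is stationary at the typical overlaps. For integer $n$, these two facts replace steepest descent and identify the dominant saddle point, with no ansatz on the form of the matrices. It would be interesting to find a comparable change of measure for $0<n<1$, where replica symmetry breaking is expected.

\appendix
\section{Flat Pieces and Borderline Growth}\label{app}

This appendix treats activations, such as hard $\tanh$, that are covered by neither Theorem \ref{thm:main}(c) nor Proposition \ref{prop:infinite}. None of the examples in \cite{WH} is of this kind.

\begin{proposition}\label{prop:general}
Let $\sigma$ be continuous with $\sigma(t)^2\leq C(1+|t|)$. Suppose that $\limsup_N N^{-1}\log\E Z_{\beta'}^n<\infty$ for some $\beta'>\beta>0$. Then $N^{-1}\log\E Z_\beta^n\to\max G$, and every maximizer whose matrices are invertible is the $Q$-part of a saddle point.
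\end{proposition}

By Step 1, the moment hypothesis is automatic when $\sigma(t)^2=o(|t|)$. By \eqref{eq:M}, the moments increase with $\beta$. So for activations with polynomially bounded derivative, Propositions \ref{prop:infinite} and \ref{prop:general} show that the limit formula holds at every $\beta>0$ with a finite growth rate, except possibly the largest such $\beta$.

\begin{proof}
For $\ell\geq1$, the function $\cZ_\ell$ and its $\Lambda$-derivatives are finite and continuous, including at singular $K$. The Chebyshev argument of \S\ref{sec:saddle} therefore gives
\begin{equation}\label{eq:lower}
\liminf_N N^{-1}\log\E Z_\beta^n\geq S[\Sigma,P]\qquad\text{whenever $\Sigma_0\prec I$ and $(\Sigma,P)$ solves \eqref{eq:F}.}
\end{equation}

\emph{Lower bound.} Fix $Q$ with $G(Q)>-\infty$. Each function $f_\ell(\Lambda)=\log\cZ_\ell(\Lambda;Q_{\ell-1})-\frac12\tr(\Lambda Q_\ell)$ is bounded below. Step 2 at layer $0$ shows that $Q_0$ is invertible, and $\Sigma_0=I-Q_0^{-1}$ minimizes $f_0$. For $\ell\geq1$ choose $\eps_\ell>0$, and let $\Sigma_\ell$ minimize $f_\ell(\Lambda)+\eps_\ell|\Lambda|^2/4$. By stationarity, the mean of $T_\ell$ under $\mu_\ell(\Sigma_\ell;Q_{\ell-1})$ is $R_\ell=Q_\ell-\eps_\ell\Sigma_\ell$. Comparison with $\Lambda=0$ gives $\eps_\ell|\Sigma_\ell|^2\leq-4\inf f_\ell$, so $R_\ell\to Q_\ell$ as $\eps_\ell\to0$. Also,
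\begin{equation}\label{eq:penalty}
\log\cZ_\ell(\Sigma_\ell;Q_{\ell-1})-\tfrac12\tr(\Sigma_\ell R_\ell)=f_\ell(\Sigma_\ell)+\tfrac12\eps_\ell|\Sigma_\ell|^2\geq\inf f_\ell.
\end{equation}
Let $P$ solve \eqref{eq:F} for this $\Sigma$, so that $P_0=Q_0$. Send $\eps_1,\dots,\eps_L$ to zero one at a time, in that order. By induction and continuity, the first $\ell-1$ limits take $(P_{\ell-1},P_\ell)$ to $(Q_{\ell-1},R_\ell)$ while $\Sigma_\ell$ stays fixed. By \eqref{eq:penalty}, the $\ell$th summand of $S[\Sigma,P]$ is then at least $a_\ell\inf f_\ell$. The last limit takes $P_L$ to $Q_L$. So \eqref{eq:lower} gives $\liminf N^{-1}\log\E Z_\beta^n\geq G(Q)$. This argument is valid at every temperature.

\emph{Upper bound.} Indicate the inverse temperature by a subscript. Inequality \eqref{eq:growth} holds with one fixed $\eps$. Taking every $\Sigma_\ell=\eta I$ with $\eta>0$ small therefore gives $G_0(Q)\leq S_0[\Sigma,Q]\leq C'-\kappa|Q|$ for some $\kappa>0$. By the lower bound, $G_{\beta'}$ is bounded above. With $\theta=\beta/\beta'$ we have $G_\beta=\theta^2G_{\beta'}+(1-\theta^2)G_0$. Hence $G_\beta$ tends to $-\infty$ and, as in Step 1, attains a maximum $m\geq0$.

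Identity \eqref{eq:identity} at $\beta=0$ gives $\PP(|\bQ|>\rho)\leq e^{N(C'-\kappa\rho)}$. By H\"older's inequality,
\[
M_N(\{|Q|>\rho\})\leq\big(\E Z_{\beta'}^n\big)^\theta\,\PP(|\bQ|>\rho)^{1-\theta}\leq1
\]
for a large fixed $\rho$ and all large $N$. The finite cover of Step 1 gives \eqref{eq:upper} on the compact set $\{|Q|\leq\rho\}$ for every $m'>m$. This proves the limit formula. Step 3 applies without change to any maximizer whose matrices are invertible.
\end{proof}

\end{document}
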